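# Two Moments Decide the Alignment: Sharp Bias-Variance Bounds for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) observed that the variance of an ensemble of deep classifiers is roughly proportional to its squared bias, sample by sample. Their bounds on the ratio of the two cover binary classification with one noise distribution. In this paper, we determine when the alignment holds, for any number of classes and any distribution of the logits. We prove that the variance is at most $\kappa$ times the squared bias at every sample, where $\kappa$ is the largest squared coefficient of variation of the odds of a wrong class against the true class. This constant does not depend on the mean logits, and it is optimal for every noise distribution. Two-sided alignment holds if and only if all these odds have finite, nonzero variance. We then strengthen both theorems of Chen et al. For calibration, we obtain the optimal constant. For neural collapse, we settle the multi-class case and find how the log-log slope depends on the noise tail and the ensemble size.

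## 1 Introduction

Bias and variance are traditionally compared as model capacity changes (Geman et al., 1992). Chen et al. (2023) compared them across the test samples of a single ensemble and found two regularities. On correctly classified samples,

$$\log \mathrm{Vari}\approx\log \mathrm{Bias}^2+\text{constant}. \tag{1}$$

On all samples, the variance stays below a multiple of the squared bias.

They gave two theorems in support. The calibration theorem bounds an additive gap, averaged over the label. The neural collapse theorem assumes Gumbel noise and computes the entry of the true class. It yields bounds on $\mathrm{Bias}^2/\mathrm{Vari}$ for two classes, and the multi-class case is left open. The lower bound vanishes as the margin grows, so it does not give (1) even for two classes.

We show that both regularities are governed by the first two moments of the *odds* $R_j=h_\theta(j\mid x)/h_\theta(y\mid x)$, where $y$ is the true class. Table 1 compares the results.

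| Setting | Chen et al. (2023) | This work | Ref. |
|---|---|---|---|
| Any logits, $K$ classes | Empirical observations | $\mathrm{Vari}\le\kappa\,\mathrm{Bias}^2$ with optimal $\kappa$; necessary and sufficient condition for (1) | Sec. 3 |
| Calibration | Gap $\le 2\,\mathrm{CWCE}$ | Gap $\le\mathrm{CWCE}$, with equality attained | Sec. 4 |
| Neural collapse, Gumbel noise | Ratio bounds for $K=2$ | All entries and sharp ratio bounds for every $K$ | Sec. 5 |
| Neural collapse, other noise | Not treated | Limiting ratio or log-log slope | Sec. 5 |

*Table 1: Previous and new results on the bias-variance alignment.*

**Sharp Variance Bound.** At every sample, whether or not it is classified correctly,

$$\mathrm{Vari}\le\kappa\,\mathrm{Bias}^2,\qquad \kappa=\max_{j\ne y}\frac{\operatorname{Var}R_j}{(\mathbb E R_j)^2}. \tag{2}$$

No calibration, independence or symmetry is assumed, and there is no factor depending on the number of classes.

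**Criterion for Alignment.** Fix the logit noise and let the mean logits vary. Then (1) holds with bounded error on correctly classified samples if and only if $0<\operatorname{Var}R_j<\infty$ for all $j\neq y$.

Our main contributions are: (1) We prove these two statements and compute the constant in (1) (Section 3). (2) We halve the calibration bound, show that the result is optimal, and give a version that needs only confidence calibration (Section 4). (3) We extend the neural collapse theorem to all $K$ and to general noise (Section 5). (4) We show that under Gumbel noise the log-log slope is $1/2$ in the population but $1$ for ensembles of subexponential size (Section 5). Proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Background on bias, variance and odds

Fix a sample $(x,y)$ with $y\in[K]$ and $K\ge2$. A randomly trained model outputs $w=h_\theta(\cdot\mid x)=\operatorname{softmax}(z)$, where $z$ is a random vector in $\mathbb R^K$. Let $h=\mathbb Ew$. Expectations are over $\theta$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and $\|A\|_{L^2}=(\mathbb E\|A\|^2)^{1/2}$.

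**Definition 2.1 (Bias and variance).** The $i$-th entry has bias $\beta_i=|h_i-\mathbf 1\{i=y\}|$ and variance $\varsigma_i^2=\operatorname{Var}w_i$. The totals are

$$\mathrm{Bias}^2=\sum_i\beta_i^2=\|h-e_y\|^2,\qquad \mathrm{Vari}=\sum_i\varsigma_i^2=\mathbb E\|w-h\|^2 .$$

The sample is *correctly classified* if $h_y=\max_ih_i$.

Let $Q=1-w_y$ and $m=\mathbb EQ$. The wrong-class entries are nonnegative and sum to $Q$, so

$$m^2\le\mathrm{Bias}^2\le2m^2,\qquad \operatorname{Var}Q\le\mathrm{Vari}\le2\,\mathbb EQ^2. \tag{3}$$

For a positive random variable $A$, let $\mathrm{cv}^2(A)=\operatorname{Var}A/(\mathbb EA)^2$, with the value $\infty$ if $\mathbb EA^2=\infty$. For $j\ne y$ put

$$R_j=e^{z_j-z_y},\qquad\kappa_j=\mathrm{cv}^2(R_j),\qquad\kappa=\max_{j\ne y}\kappa_j .$$

With $\varphi(u)=u/(1+u)$ we have $Q=\varphi(\sum_{j\ne y}R_j)$.

A *shift* replaces $z$ by $z+\mu$ for a deterministic $\mu\in\mathbb R^K$. It changes the difficulty of the sample and keeps the noise. Shifts can make the bias arbitrarily small, but they do not change any $\kappa_j$.

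**Definition 2.2 (Alignment).** The logits $z$ are *aligned* if there are $0<c\le C<\infty$ such that $c\,\mathrm{Bias}^2\le\mathrm{Vari}\le C\,\mathrm{Bias}^2$ for every shift under which the sample is correctly classified.

### 2.2 Related work

**Bias and variance in deep learning.** Neal et al. (2018) and Yang et al. (2020) measured both quantities as functions of model size. The closest work to ours is Chen et al. (2023), from which we take the sample-wise question, the calibration framework and the neural collapse model. That model builds on Papyan et al. (2020). We cite statement numbers from the arXiv version.

**Calibration.** Jiang et al. (2022) and Kirsch and Gal (2022) bound the difference between test error and disagreement by a calibration error. Theorem 4.3 of Chen et al. extends this to bias and variance.

**Perturbations of the softmax.** Lipschitz bounds (Nair, 2025) control absolute changes of the output, which does not suffice when the bias is tiny. Expansions such as those of Bernardino and Aparicio (2026) require small noise. Our proof of (2) starts from an identity familiar in self-normalized importance sampling (Agapiou et al., 2017). For $K=2$, (2) follows from the classical fact that concave transformations reduce relative dispersion (Fellman, 1976). The new point is that the same constant works for every $K$.

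**Taylor's law.** Power laws between variance and mean are known as Taylor's law. Giometto et al. (2015) showed, for multiplicative processes, that limited sampling produces exponent two regardless of the population exponent. Theorem 5.3 establishes this effect for softmax ensembles. Its proof uses the standard truncation argument for sums of random exponentials (Derrida, 1981; Ben Arous et al., 2005).

## 3 The Variance of the Odds Characterizes Bias-Variance Alignment

We first decide when alignment holds, and then compute its constant.

### 3.1 A sharp bound and its converse

The lower bound uses a shift-invariant measure of how far the log-odds are from being constant:

$$\eta=\min_{j\ne y}\ \inf_{c\in\mathbb R}\ \mathbb E\big(1-e^{-|\log R_j-c|}\big)^2 .$$

**Theorem 3.1 (Main theorem).** *Let $K\ge2$ and let $z$ have any distribution on $\mathbb R^K$.*

*(a) We have $\mathrm{Vari}\le\kappa\,\mathrm{Bias}^2$. The supremum of $\mathrm{Vari}/\mathrm{Bias}^2$ over all shifts, and also over correctly classified shifts, equals $\kappa$. This includes the case $\kappa=\infty$.*

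*(b) We have*

$$\mathrm{Vari}\ge\frac{\eta}{2\big(K-1+m^2/(1-m)^2\big)}\,\mathrm{Bias}^2 .$$

*The factor is at least $\eta/(2K)$ if $m\le 1/2$, and at least $\eta/(2K(K-1))$ if the sample is correctly classified.*

*(c) The logits are aligned if and only if $0<\kappa_j<\infty$ for every $j\ne y$.*

Part (a) says that the worst ratio in a $K$-class problem equals the worst ratio among its $K-1$ binary subproblems.

The inequality fails entry by entry. Take $K=3$, $y=1$ and $R_3=1$. Let $R_2$ equal $1$ with probability $p$ and $N$ otherwise. As $N\to\infty$, we get $\kappa\to p/(1-p)$ but $\varsigma_3^2/\beta_3^2\to(1-p)/p$. The proof therefore has to treat the whole vector at once.

Theorem 3.1 also covers what is measured in experiments, where $\theta$ is uniform over $T$ trained models. There $\kappa\le T-1$, since $\sum_k r_k^2\le(\sum_k r_k)^2$ for positive numbers. A finite ensemble is thus aligned unless all its members agree exactly on some $R_j$.

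### 3.2 The alignment constant

Suppose $\kappa<\infty$. For $j,k\ne y$ define

$$U_j=\frac{R_j}{\mathbb ER_j},\qquad\Gamma_{jk}=\operatorname{Cov}(U_j,U_k),\qquad\pi_j=\frac{\mathbb ER_j}{\sum_{k\neq y}\mathbb ER_k},\qquad\omega(r)=\max_{j\ne y}\|U_j\varphi(rU_j)\|_{L^2}.$$

Both $\Gamma$ and $\omega$ are shift invariant. By dominated convergence, $\omega(r)\to0$ as $r\to0$. With finite fourth moments, $\omega(r)\le r\max_j\|U_j^2\|_{L^2}$.

**Theorem 3.2.** *Suppose $\kappa<\infty$, $m\le\frac1{2(1+\kappa)}$ and $\delta:=\sqrt2\,\omega(2m)<1$. Then*

$$\left|\frac{\sqrt{\mathrm{Vari}}}{\mathrm{Bias}}-\sqrt{C(\pi)}\right|\le\frac{(1+\sqrt\kappa)\,\delta}{1-\delta},\qquad\text{where}\quad C(\pi)=\frac{\pi^\top\Gamma\pi+\sum_j\pi_j^2\Gamma_{jj}}{1+\|\pi\|^2}.$$

On samples with small $m$, the constant in (1) is therefore $\log C(\pi)$. It depends on how the odds are divided among the wrong classes, and not on their overall size.

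If $z_y$ is deterministic and the other logits are i.i.d., then $C(\pi)=2\kappa/K$. So the order $1/K$ in Theorem 3.1(b) cannot be improved in general. Independent noise in the true logit removes this dependence on $K$.

**Theorem 3.3.** *Suppose $z_y$ is nonconstant and independent of the vector of other logits, and let $\gamma=\mathrm{cv}^2(e^{-z_y})$. There is a decreasing function $\ell:(0,1)\to(0,\infty)$ with $\ell(0+)=\gamma$, depending only on the law of $z_y$ up to translation, such that*

$$\varsigma_i^2\ge\ell(m)\,\beta_i^2\ \text{ for all } i,\qquad\text{and hence}\qquad\mathrm{Vari}\ge\ell(m)\,\mathrm{Bias}^2 .$$

The function $\ell$ is given explicitly in Appendix B.4.

## 4 Calibration Controls the Average Gap with Constant One

In this section $(X,Y)$ is random, and the models may output any probability vectors, including one-hot vectors. Following Chen et al., let $\Sigma_i\subseteq\sigma(X)$ be $\sigma$-algebras such that $h_i=h(i\mid X)$ is $\Sigma_i$-measurable, and let $\Sigma=\bigcap_i\Sigma_i$. Define

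$$\mathrm{Unce}=1-\mathbb E_\theta\|w\|^2,\qquad G=\mathrm{Bias}^2-\mathrm{Vari}-\mathrm{Unce},\qquad \mathrm{CWCE}=\sum_i\mathbb E\big|\mathbb E[h_i-\mathbf 1\{Y=i\}\mid\Sigma_i]\big| .$$

Their Theorem 4.3, with the outer expectation that appears in its proof, gives $\mathbb E|\mathbb E[G\mid\Sigma]|\le2\,\mathrm{CWCE}$.

Let $\mathrm{conf}=\max_ih_i$, attained at the predicted class $\hat Y$. The expected calibration error (Guo et al., 2017) is $\mathrm{ECE}=\mathbb E|\mathbb E[\mathrm{conf}-\mathbf 1\{Y=\hat Y\}\mid\mathrm{conf}]|$.

**Theorem 4.1.** *(a) We have $\mathbb E|\mathbb E[G\mid\Sigma]|\le\mathrm{CWCE}$. For every $K\ge2$, equality is attained at every value of $\mathrm{CWCE}$ in $[0,2]$.*

*(b) We have $\mathbb E|\mathbb E[G\mid\mathrm{conf}]|\le2\,\mathrm{ECE}+2\,\mathbb E(1-\mathrm{conf})^2$. For $K\ge3$, neither constant can be lowered.*

Binned $\sigma$-algebras, which Chen et al. use in their numerical table, generally violate the measurability hypothesis. Neither their theorem nor part (a) applies to them.

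Even the optimal calibration bound does not explain (1). At every sample,

$$\mathrm{Vari}+\mathrm{Unce}=1-\|h\|^2=2m-\mathrm{Bias}^2 .$$

By (2) and (3), $\mathrm{Unce}\ge2m-2(1+\kappa)m^2$. For fixed $\kappa$ and small $m$, the uncertainty is of order $m$, while the squared bias and the variance are $O(m^2)$. Conversely, one-hot models have $\mathrm{Unce}=0$, and then $\mathrm{Vari}/\mathrm{Bias}^2\ge1/m-1$. Equality on average and alignment at each sample arise in different regimes.

## 5 Neural Collapse Implies Alignment When the Noise Has Light Tails

**The model.** Chen et al. take a simplex equiangular tight frame as the classifier. The test feature is $s>0$ times the class vector, plus noise. Up to a common additive constant, the logits are

$$z=t\,e_y+Z,\qquad t=\frac{sK}{K-1}, \tag{4}$$

where the law of $Z$ does not depend on $s$. Their Assumption 5.1 amounts to the $e^{Z_i}$ being i.i.d. exponential. We call this the *Gumbel model*.

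**General independent noise.** Section 3 gives a dichotomy.

**Corollary 5.1.** *Let the $Z_i$ be i.i.d. and nonconstant. Put $\gamma=\mathrm{cv}^2(e^{-Z_1})$ and $\kappa=\mathrm{cv}^2(e^{Z_2-Z_1})$.*

*(a) If $\mathbb Ee^{2|Z_1|}<\infty$, then for all $K$, all $\mu\in\mathbb R^K$ and $z=\mu+Z$,*

$$\ell(m)\le\frac{\mathrm{Vari}}{\mathrm{Bias}^2}\le\kappa .$$

*In model (4), the ratio tends to $\big(2\kappa+(K-2)\gamma\big)/K$ as $s\to\infty$.*

*(b) If $\mathbb Ee^{2|Z_1|}=\infty$, then in model (4) the ratio tends to infinity as $s\to\infty$.*

Taking $K=2$ and $K\to\infty$ shows that both $\kappa$ and $\ell(0+)=\gamma$ are optimal. For $N(0,\tau^2)$ noise they equal $e^{2\tau^2}-1$ and $e^{\tau^2}-1$.

Part (a) also yields regression statistics of the kind reported by Chen et al. Consider test samples that share this noise law, have arbitrary mean logits, and satisfy $m\le1/2$. Let $W=\log(\kappa/\ell(1/2))$, and suppose $\log\mathrm{Bias}^2$ has standard deviation $D>W/2$ over the samples. For every $K$, the least-squares regression of $\log\mathrm{Vari}$ on $\log\mathrm{Bias}^2$ satisfies

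$$|\text{slope}-1|\le\frac W{2D},\qquad R^2\ge1-\frac{W^2}{4D^2}. \tag{5}$$

**The Gumbel model.** This model falls under part (b), and it can be solved exactly. Write $n=K-1$, $a=e^t$, $\rho=1-1/a$ and $H_n=\sum_{l=1}^n1/l$.

**Theorem 5.2.** *In the Gumbel model, for every $K\ge2$ and $s>0$,*

$$m=\frac n{a\rho^K}\Big(t-\sum_{l=1}^n\frac{\rho^l}l\Big),\qquad m_2:=\mathbb EQ^2=\frac{n-Km}{a-1},$$

$$\beta_y=m,\quad\varsigma_y^2=m_2-m^2,\qquad\beta_j=\frac mn,\quad\varsigma_j^2=\frac{2m_2}{nK}-\frac{m^2}{n^2}\quad(j\ne y).$$

*(a) On the linear scale, $\mathrm{Bias}^2/\mathrm{Vari}$ is strictly decreasing in $s$, and*

$$\frac{K^2}{K+2}\,(t-H_n)_+^2\,e^{-t}<\frac{\mathrm{Bias}^2}{\mathrm{Vari}}<K+1 .$$

*The ratio tends to the upper bound as $s\to0$ and is asymptotic to the lower bound as $s\to\infty$.*

*(b) On the logarithmic scale, let $b_y=n/K$, $b_j=1/K$ for $j\ne y$, and $v=n/(K^2(K+1))$. Then*

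$$\frac{\log b_i^2}{\log v}<\frac{\log\beta_i^2}{\log\varsigma_i^2}<2\qquad\text{for all }i .$$

*The endpoints are the limits as $s\to0$ and $s\to\infty$.*

For $K=2$ we recover the constant $3$, the bound $(2s-1)^2e^{-2s}$ for $s\ge1/2$, and the interval $(\log4/\log12,\,2)$ from Corollary 5.3 of Chen et al. and its proof.

**Heavy tails and ensemble size.** By Theorem 5.2, the Gumbel model has asymptotic log-log slope $1/2$. Yet Chen et al. see alignment when they simulate it with ten models. The next theorem interpolates between the two behaviors and allows dependent noise.

Let $\widehat{\mathrm{Bias}}^2$ and $\widehat{\mathrm{Vari}}$ be computed from the empirical distribution of $T$ independent models. The value $T=\infty$ stands for the population.

**Theorem 5.3.** *Fix $K$ in model (4), and let $L=\log\sum_{j\ne y}e^{Z_j-Z_y}$. Suppose $\mathbb P(L>u)=e^{-\alpha u+o(u)}$ as $u\to\infty$, with $0<\alpha<\infty$. Let $t\to\infty$ and $T\to\infty$ with $(\log T)/t\to\lambda\in[0,\infty]$, and put $\vartheta=\min(1,\lambda/\alpha)$. Then, in probability,*

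$$\frac{\log\widehat{\mathrm{Vari}}}{\log\widehat{\mathrm{Bias}}^2}\longrightarrow\frac{2-(2-\alpha)_+\vartheta}{2-2(1-\alpha)_+\vartheta}.$$

*The Gumbel model has $\alpha=1$, so its limit is $1-\min(1,\lambda)/2$.*

In the population, the slope is $1/2$ for $\alpha\le1$, is $\alpha/2$ for $1\le\alpha\le2$, and is $1$ for $\alpha\ge2$. With $e^{o(t)}$ models it is $1$ for every $\alpha$. A measured slope near one therefore does not establish alignment in the population.

## 6 Conclusion

Sample-wise alignment holds exactly when the odds of the wrong classes have finite, nonzero variance. The optimal constant in the variance bound is their largest squared coefficient of variation, for any number of classes. Neural collapse determines the limiting constant when the noise has light tails. When the tails are heavy, the observed slope also depends on how many models are trained.

# Appendix

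## A Limitations

- We take the distribution of the logits as given. We do not prove that training makes $\kappa$ comparable across test samples.
- The results concern the squared loss.
- We report no new experiments.

## B Proofs on the Odds and the Bias-Variance Alignment

### B.1 A scalar lemma

**Lemma B.1.** *Let $A$ be a positive random variable, and let $Q_r=\varphi(rA)$ for $r>0$.*

*(i) $\mathbb EQ_r$ increases continuously and strictly from $0$ to $1$.*

*(ii) If $A$ is nonconstant, then $\mathrm{cv}^2(Q_r)$ is positive and strictly decreasing in $r$.*

*(iii) $\mathrm{cv}^2(Q_r)\to\mathrm{cv}^2(A)\in[0,\infty]$ as $r\to0$.*

*Proof.* Part (i) follows from monotonicity of $\varphi$ and bounded convergence.

For (ii), $Q_r$ is nonconstant, which gives positivity. Let $q_k=\mathbb EQ_r^k$. Since $r\,\partial_rQ_r=Q_r(1-Q_r)$, we have $rq_k'=k(q_k-q_{k+1})$. Therefore

$$r\frac d{dr}\log\frac{q_2}{q_1^2}=2\Big(\frac{q_2}{q_1}-\frac{q_3}{q_2}\Big)<0,$$

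by the strict Cauchy–Schwarz inequality $q_2^2<q_1q_3$.

For (iii), $A_r=Q_r/r$ has the same $\mathrm{cv}^2$ as $Q_r$ and increases to $A$ as $r\downarrow0$. If $\mathbb EA^2<\infty$, apply monotone convergence. Otherwise $\|A_r\|_{L^2}\to\infty$. For every $N$,

$$\mathbb EA_r\le N+\|A_r\|_{L^2}\,\mathbb P(A>N)^{1/2}.$$

Letting $r\to0$ and then $N\to\infty$ gives $\mathbb EA_r/\|A_r\|_{L^2}\to0$. ∎

### B.2 Proof of Theorem 3.1

**Upper bound.** Assume $\kappa<\infty$ and let $\epsilon=\kappa/(1+\kappa)$. We compare $w$ with a deterministic probability vector $p$, which in general differs from the mean $h$. Set $R_y=1$ and, for all $i\in[K]$,

$$r_i=\frac{\mathbb ER_i^2}{\mathbb ER_i},\qquad p_i=\frac{r_i}{\sum_kr_k},\qquad g_i=p_i\Big(\frac{R_i}{r_i}-1\Big).$$

Then $g_y=0$, and for $j\ne y$,

$$\mathbb Eg_j^2=p_j^2\Big(1-\frac{(\mathbb ER_j)^2}{\mathbb ER_j^2}\Big)=p_j^2\,\frac{\kappa_j}{1+\kappa_j}\le\epsilon\,p_j^2. \tag{6}$$

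Let $\sigma=\sum_ig_i$. The vector $p+g$ is proportional to $(R_i)_i$ and has sum $1+\sigma$. Hence $p+g=(1+\sigma)w$, that is,

$$w-p=g-\sigma w=\sum_kw_k\,(g-\sigma e_k).$$

The right side is a convex combination, so for every outcome

$$\|w-p\|^2\le\max_k\|g-\sigma e_k\|^2=\max_k\Big[\sum_{i\ne k}g_i^2+\Big(\sum_{i\ne k}g_i\Big)^2\Big]\le\sum_{j\ne y}g_j^2+\Big(\sum_{j\ne y}|g_j|\Big)^2 .$$

Take expectations and use (6), with Minkowski's inequality for the last term:

$$\mathbb E\|w-p\|^2\le\epsilon\Big[\sum_{j\ne y}p_j^2+(1-p_y)^2\Big]=\epsilon P^2,\qquad P:=\|p-e_y\| .$$

On the other hand, $\mathbb E\|w-p\|^2=\mathrm{Vari}+\|h-p\|^2\ge\mathrm{Vari}+(P-\mathrm{Bias})^2$. Combining the two bounds and completing the square,

$$\mathrm{Vari}\le\epsilon P^2-(P-\mathrm{Bias})^2=\frac\epsilon{1-\epsilon}\mathrm{Bias}^2-(1-\epsilon)\Big(P-\frac{\mathrm{Bias}}{1-\epsilon}\Big)^2\le\kappa\,\mathrm{Bias}^2 .$$

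**Optimality.** We now allow $\kappa=\infty$. Fix $j\ne y$. Raise $z_y$ by $t$, and lower each $z_k$ with $k\notin\{j,y\}$ by $N$. As $N\to\infty$, the shifted vector $w-e_y$ converges boundedly to $\varphi(e^{-t}R_j)(e_j-e_y)$. Hence

$$m\to\mathbb E\varphi(e^{-t}R_j),\qquad \mathrm{Vari}/\mathrm{Bias}^2\to\mathrm{cv}^2(\varphi(e^{-t}R_j)).$$

Now let $t\to\infty$. Lemma B.1 and a diagonal choice give a sequence of shifts along which

$$m\to0\qquad\text{and}\qquad\mathrm{Vari}/\mathrm{Bias}^2\to\kappa_j. \tag{7}$$

The sample is correctly classified once $m<1/2$. This completes (a).

**Lower bound.** The function $d(u)=1-e^{-|u|}$ is even and subadditive, and $d(\log r)\le|r-1|$ for all $r>0$. We have

$$\log R_j-\log\frac{h_j}{h_y}=\log\frac{w_j}{h_j}-\log\frac{w_y}{h_y}.$$

Applying $d$ and taking $L^2$ norms gives $\sqrt\eta\le\varsigma_j/h_j+\varsigma_y/h_y$. Multiply by $h_j$, sum over $j\ne y$, and apply Cauchy–Schwarz:

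$$m\sqrt\eta\le\sum_{j\ne y}\varsigma_j+\frac m{1-m}\,\varsigma_y\le\Big(K-1+\frac{m^2}{(1-m)^2}\Big)^{1/2}\sqrt{\mathrm{Vari}} .$$

Since $\mathrm{Bias}^2\le2m^2$, this is the inequality in (b). If $m\le1/2$, then $m/(1-m)\le1$. If the sample is correctly classified, then $h_y\ge1/K$, so $m/(1-m)\le K-1$.

**Characterization.** If the logits are aligned, then (7) forces $0<\kappa_j<\infty$ for all $j\neq y$.

Conversely, suppose these inequalities hold. Each $R_j$ is then nonconstant. The function $c\mapsto\mathbb E\,d(\log R_j-c)^2$ is therefore positive. It is also continuous and tends to $1$ as $c\to\pm\infty$, so $\eta>0$. Since $\eta$ and $\kappa$ are shift invariant, (a) and (b) give alignment. ∎

### B.3 Proof of Theorem 3.2

Let $r=\sum_{j\ne y}\mathbb ER_j$ and $U=\sum_{j\ne y}\pi_jU_j$, so that $Q=\varphi(rU)$. Define a random vector $\xi$ by $\xi_y=-U$ and $\xi_j=\pi_jU_j$ for $j\ne y$. Then

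$$\frac{w-e_y}r=\frac\xi{1+rU}=\xi-\varphi(rU)\,\xi,\qquad\|\xi\|\le\sqrt2\,U .$$

The function $u\mapsto u\varphi(ru)=u-u/(1+ru)$ is nonnegative and convex on $[0,\infty)$. The inequalities of Jensen and Minkowski give

$$\Big\|\frac{w-e_y}r-\xi\Big\|_{L^2}\le\sqrt2\sum_j\pi_j\|U_j\varphi(rU_j)\|_{L^2}\le\sqrt2\,\omega(r). \tag{8}$$

Next, $\mathbb EU=1$ and $\mathbb EU^2\le1+\kappa$. Jensen's inequality under the probability measure with density $U$ yields

$$m=r\,\mathbb E\frac U{1+rU}\ge\frac r{1+r(1+\kappa)}.$$

Thus $r\le m/(1-(1+\kappa)m)\le2m$. Since $\omega$ is increasing, the right side of (8) is at most $\delta$.

Put $A=\|\xi-\mathbb E\xi\|_{L^2}$ and $B=\|\mathbb E\xi\|$. Then

$$A^2=\pi^\top\Gamma\pi+\sum_j\pi_j^2\Gamma_{jj},\qquad B^2=1+\|\pi\|^2\ge1 .$$

Hence $A^2/B^2=C(\pi)$, and $C(\pi)\le\kappa$ because $|\Gamma_{jk}|\le\kappa$.

Centering and taking the mean are contractions in $L^2$. By (8), $A'=\sqrt{\mathrm{Vari}}/r$ and $B'=\mathrm{Bias}/r$ are within $\delta$ of $A$ and $B$, respectively. Therefore

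$$\Big|\frac{A'}{B'}-\frac AB\Big|=\frac{|(A'-A)-(A/B)(B'-B)|}{B'}\le\frac{(1+\sqrt\kappa)\,\delta}{1-\delta}.\qquad∎$$

### B.4 Proof of Theorem 3.3

Apply Lemma B.1 with $A=e^{-z_y}$. For $q\in(0,1)$, take the unique $r$ with $\mathbb EQ_r=q$, and set $\chi(q)=\operatorname{Var}Q_r/\mathbb EQ_r^2$. The function $\chi$ takes values in $(0,1)$, is decreasing, and is unchanged by translating $z_y$. Moreover $\chi(0+)=\gamma/(1+\gamma)$, read as $1$ if $\gamma=\infty$. Define

$$\psi(m)=(1-\sqrt m)\,\chi(\sqrt m),\qquad\ell(m)=\frac{\psi(m)}{1-\psi(m)} .$$

Then $\ell$ is positive and decreasing, with $\ell(0+)=\gamma$.

Let $\mathcal F$ be generated by the wrong-class logits, and let $S=\sum_{j\ne y}e^{z_j}$. Then $Q=\varphi(SA)$. By independence, $M=\mathbb E[Q\mid\mathcal F]$ satisfies

$$\mathbb E[Q^2\mid\mathcal F]=\frac{M^2}{1-\chi(M)} .$$

We can write $|w_i-\mathbf 1\{i=y\}|=QD_i$, where $D_y=1$ and $D_j=e^{z_j}/S$ are $\mathcal F$-measurable. By Cauchy–Schwarz,

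$$\beta_i^2=(\mathbb E[MD_i])^2\le\mathbb E\Big[\frac{M^2D_i^2}{1-\chi(M)}\Big]\,\mathbb E[1-\chi(M)]=(\beta_i^2+\varsigma_i^2)\big(1-\mathbb E\chi(M)\big).$$

Since $\mathbb EM=m$, Markov's inequality gives

$$\mathbb E\chi(M)\ge\chi(\sqrt m)\,\mathbb P(M\le\sqrt m)\ge\psi(m).$$

Rearranging yields $\varsigma_i^2\ge\ell(m)\beta_i^2$. ∎

## C Proof of Theorem 4.1

Expanding the definitions gives $G=2\|h\|^2-2h_Y$.

**(a)** The numbers $h_i-\mathbf 1\{Y=i\}$ sum to zero, so we may center their coefficients:

$$G=\sum_i(2h_i-1)\big(h_i-\mathbf 1\{Y=i\}\big).$$

Condition the $i$-th term first on $\Sigma_i$ and then on $\Sigma$. The factor $2h_i-1$ is $\Sigma_i$-measurable and lies in $[-1,1]$. The triangle inequality and conditional Jensen inequality give the bound.

For equality, let $X$ be constant and let every model output $e_1$. Take $\mathbb P(Y=2)=q=1-\mathbb P(Y=1)$ with $q\in[0,1]$. Then $\mathbb EG=\mathrm{CWCE}=2q$.

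**(b)** Write $c=\mathrm{conf}$, $\delta=1-c$ and $\Delta=\mathbb E[c-\mathbf 1\{Y=\hat Y\}\mid c]$. Then $\mathbb P(Y\ne\hat Y\mid c)=\delta+\Delta$, and

$$\frac G2=c\big(c-\mathbf 1\{Y=\hat Y\}\big)+\sum_{j\ne\hat Y}h_j^2-h_Y\mathbf 1\{Y\ne\hat Y\}.$$

The sum lies in $[0,\delta^2]$, and $h_Y\le\delta$ when $Y\ne\hat Y$. Hence

$$(c-\delta)\Delta-\delta^2\le\tfrac12\mathbb E[G\mid c]\le c\Delta+\delta^2 .$$

So $|\mathbb E[G\mid c]|\le2|\Delta|+2\delta^2$, and taking expectations gives the bound.

The example in (a) has $\delta=0$ and $\mathbb EG=2\,\mathrm{ECE}$. For the other constant, let $0<\delta<1/2$, let $h=(1-\delta,\delta,0,\dots)$, and let $Y$ have law $(1-\delta,0,\delta,0,\dots)$. Then $\mathrm{ECE}=0$ and $\mathbb EG=2\delta^2$. ∎

## D Proofs on Neural Collapse

### D.1 Proof of Corollary 5.1 and Equation (5)

By independence, $\mathbb Ee^{2(Z_2-Z_1)}=\mathbb Ee^{2Z_1}\,\mathbb Ee^{-2Z_1}$. Thus $\kappa<\infty$ exactly when $\mathbb Ee^{2|Z_1|}<\infty$.

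In that case, the two bounds in (a) are Theorems 3.3 and 3.1(a). Independence also gives $\Gamma_{jj}=\kappa$ and $\Gamma_{jk}=\gamma$ for $j\ne k$. Therefore

$$C(\pi)=\frac{\gamma+(2\kappa-\gamma)\|\pi\|^2}{1+\|\pi\|^2}.$$

In model (4), $\|\pi\|^2=1/(K-1)$, and $m\to0$ as $s\to\infty$. Theorem 3.2 gives the stated limit.

In case (b), $Q=\varphi(e^{-t}A)$ with $A=\sum_{j\ne y}e^{Z_j-Z_y}$ and $\mathbb EA^2=\infty$. By (3) and Lemma B.1(iii), $\mathrm{Vari}/\mathrm{Bias}^2\ge\mathrm{cv}^2(Q)/2\to\infty$.

For (5), let $u$ and $v$ be $\log\mathrm{Bias}^2$ and $\log\mathrm{Vari}$, centered over the test set. Use the inner product given by averaging over that set. The values of $v-u$ have mean zero and lie in an interval of length $W$. Hence $\|v-u\|\le W/2$, while $\|u\|=D$. The slope equals $1+\langle u,v-u\rangle/D^2$. Also,

$$1-R^2=\min_b\frac{\|u-bv\|^2}{D^2}\le\frac{\|u-v\|^2}{D^2}.$$

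Both bounds follow. ∎

### D.2 Proof of Theorem 5.2

The output has a scaled Dirichlet distribution; see Chow (2022) for a survey. We may take the $E_i=e^{Z_i}$ to be standard exponentials. Let $S=\sum_{j\ne y}E_j$.

By the standard gamma representation of the Dirichlet law, the vector $D=(E_j/S)_{j\ne y}$ is uniform on its simplex and independent of $(S,E_y)$. In particular, $\mathbb ED_j=1/n$ and $\mathbb ED_j^2=2/(nK)$. We have $Q=S/(S+aE_y)$ and $w_j=QD_j$. This gives the entrywise formulas, and summing them gives

$$\mathrm{Bias}^2=\frac Kn\,m^2,\qquad\mathrm{Bias}^2+\mathrm{Vari}=\frac{K+2}K\,m_2. \tag{9}$$

**The two moments.** The variable $B=S/(S+E_y)$ has density $nb^{n-1}$ on $[0,1]$, and $Q=q(B)$ with $q(b)=b/(a-(a-1)b)$. Therefore

$$m=\frac na\int_0^1\frac{b^n}{1-\rho b}\,db=\frac n{a\rho^K}\sum_{l\ge K}\frac{\rho^l}l .$$

This is the stated formula, because $\sum_{l\ge1}\rho^l/l=t$.

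Since $q'=aq^2/b^2$, we have $(b^Kq)'=Kb^nq+ab^{n-1}q^2$. Integrating over $[0,1]$ and multiplying by $n$ gives

$$n=K\,\mathbb E[BQ]+am_2 .$$

Taking expectations in $aQ-(a-1)BQ=B$ gives $am-(a-1)\mathbb E[BQ]=n/K$. Eliminating $\mathbb E[BQ]$ yields $m_2=(n-Km)/(a-1)$.

**Linear scale.** Apply Lemma B.1 with $A=S/E_y$ and $r=1/a$. As $s$ grows, $m$ strictly decreases and $m_2/m^2$ strictly increases. By (9) and the entrywise formulas, $\mathrm{Bias}^2/\mathrm{Vari}$ and every $\beta_i^2/\varsigma_i^2$ strictly decrease.

At $s=0$ we have $Q=B$, so $m=n/K$ and $m_2=n/(K+1)$. These give $\beta_i=b_i$, $\varsigma_i^2=v$ and $\mathrm{Bias}^2/\mathrm{Vari}=K+1$. This proves the upper bound and its sharpness.

For the lower bound, use $m\ge n(t-H_n)_+/(a\rho^K)$ and $m_2\le n/(a\rho)$ in (9):

$$\frac{\mathrm{Bias}^2}{\mathrm{Vari}}>\frac{K^2m^2}{n(K+2)m_2}\ge\frac{K^2}{K+2}\cdot\frac{(t-H_n)_+^2}{a\rho^{2K-1}}\ge\frac{K^2}{K+2}(t-H_n)_+^2e^{-t}.$$

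As $s\to\infty$, we have $m\sim nt/a$, $m_2\sim n/a$ and $\rho\to1$. Each of these inequalities is then an asymptotic equality.

**Logarithmic scale.** Write

$$\frac{\log\varsigma_i^2}{\log\beta_i^2}=1+\frac{\log(\beta_i^2/\varsigma_i^2)}{-\log\beta_i^2}.$$

On the right, the numerator is smaller than $\log(b_i^2/v)$, which is positive. The denominator is larger than $-\log b_i^2$, which is also positive. So the left side is smaller than $\log v/\log b_i^2$.

The left side also exceeds $1/2$, because $\varsigma_i^2<\mathbb E(w_i-\mathbf 1\{i=y\})^2\le\beta_i$. Taking reciprocals gives the bounds in (b). The limit as $s\to0$ follows by continuity. As $s\to\infty$, we have $\log\beta_i^2\sim-2t$ and $\log\varsigma_i^2\sim-t$. ∎

### D.3 Proof of Theorem 5.3

Write $\widehat{\mathbb E}$ for the empirical mean. "With high probability" means with probability tending to one. Since $Q=\varphi(e^{L-t})$,

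$$\tfrac12\min(1,e^{L-t})\le Q\le\min(1,e^{L-t}). \tag{10}$$

We claim that for $p\in\{1,2\}$, in probability,

$$t^{-1}\log\widehat{\mathbb E}Q^p\to-p+(p-\alpha)_+\vartheta. \tag{11}$$

**Upper bound in (11).** Fix $\epsilon>0$ and let $b=\min(1,\vartheta+\epsilon)$. If $\vartheta<1$, then $T\,\mathbb P(L>bt)=e^{(\lambda-\alpha b+o(1))t}\to0$. So with high probability no model has $L>bt$. If $\vartheta=1$, then $b=1$.

In either case, (10) shows that with high probability all models satisfy $Q\le e^{\min(L,bt)-t}$. The tail assumption gives

$$\mathbb Ee^{p\min(L,bt)}\le1+\int_0^{bt}pe^{pu}\,\mathbb P(L>u)\,du\le e^{((p-\alpha)_+b+o(1))t}.$$

By Markov's inequality, $t^{-1}\log\widehat{\mathbb E}Q^p\le-p+(p-\alpha)_+b+\epsilon$ with high probability. Now let $\epsilon\downarrow0$.

**Lower bound in (11).** Suppose an event $A_t$ satisfies $T\,\mathbb P(A_t)\to\infty$. By Chebyshev's inequality, its empirical frequency is at least $\mathbb P(A_t)/2$ with high probability.

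Applying this to $\{L>0\}$ gives $t^{-1}\log\widehat{\mathbb E}Q^p\ge-p-o(1)$. That suffices if $\vartheta=0$ or $p\le\alpha$. Otherwise apply it to $\{L>bt\}$ with $0<b<\vartheta$, which is allowed because $\alpha b<\lambda$. By (10),

$$t^{-1}\log\widehat{\mathbb E}Q^p\ge-\alpha b-p(1-b)-o(1).$$

Letting $b\uparrow\vartheta$ proves (11).

**From the second moment to the variance.** Choose $u_0$ with $\mathbb P(L\le u_0)>0$. The event $\{L>u_0+2\}$ has positive probability by the tail assumption. With high probability, both events have empirical frequency at least some constant $c>0$.

Let $q_0=e^{u_0-t}$ and $\hat m=\widehat{\mathbb E}Q$. For $t\ge u_0+2$, (10) gives $Q\le q_0$ on the first event and $Q\ge3q_0$ on the second. If $\hat m\ge2q_0$, then $|Q-\hat m|\ge\hat m/2$ on the first event. Otherwise the same inequality holds on the second.

The empirical variance of $Q$ is thus at least $c\hat m^2/4$, and hence at least $\frac c{4+c}\widehat{\mathbb E}Q^2$. Applying (3) to the empirical distribution, with high probability

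$$\frac c{4+c}\,\widehat{\mathbb E}Q^2\le\widehat{\mathrm{Vari}}\le2\,\widehat{\mathbb E}Q^2,\qquad\hat m^2\le\widehat{\mathrm{Bias}}^2\le2\hat m^2 .$$

The limit now follows from (11). Its denominator is nonzero, because $1-(1-\alpha)_+\vartheta\ge\min(1,\alpha)$.

Finally, in the Gumbel model $e^L=S/E_y$, with $S$ and $E_y$ as in Appendix D.2. Therefore

$$\mathbb P(L>u)=1-\mathbb Ee^{-Se^{-u}}=1-(1+e^{-u})^{-n}\sim ne^{-u},$$

so $\alpha=1$. ∎
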